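# Limits of decorrelation by feedback through unreliable synapses in networks of Poisson neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibitory feedback suppresses slow fluctuations of population activity, but the synapses that carry it often fail. We determine how much suppression can survive these failures. We consider conditionally Poisson neurons without direct access to their own spikes. Each neuron has at most $K$ targets and contacts each through one synapse with release probability $p$. The wiring and the computation performed by each neuron are otherwise arbitrary.

In linear theory, the Fano factor $F$ of the population spike count cannot fall below $F_{\rm lin}=(1-p)/(1-p+pK)$. We prove that every network in our class obeys $F\ge(1-C_p\,m^{1/5})F_{\rm lin}$, where $m$ is the relative root-mean-square modulation of the firing intensities and $C_p$ depends only on $p$. Linear inhibition is therefore asymptotically optimal for weak modulation, uniformly in $K$ and in the network size.

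Above a modulation depth that depends only on $p$, the optimal long-window Fano factor lies between $(1-p)^K$ and $2(1-p^2)^K$. The networks that show this use a common clock and error-correcting codes. The optimum thus changes from algebraic to exponential in $K$ at finite modulation depth. The lower bound for weak modulation rests on a new inequality for distributed counting with limited communication.

### Author summary

To cancel its own spiking noise, a network has to count its spikes. With unreliable synapses, each spike is seen by a random subset of its targets, and no target knows how many others saw it. Ordinary inhibition divides the number of transmitted spikes by the average number of transmissions per spike. We show that Poisson neurons with weakly modulated rates can do essentially no better, however elaborate their internal computations. With stronger modulation, idealized neurons can tell each other which spikes have been counted already. The remaining error is then exponentially small in the number of targets.

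## 1 Introduction

Neurons in recurrent networks share many inputs, and yet their spike trains can be almost uncorrelated [1, 2]. Tetzlaff, Helias, Einevoll and Diesmann [1] traced this to negative feedback acting on the population activity. In their linear model of an inhibitory network, feedback of strength $\bar w$ divides the low-frequency population power by $(1+\bar w)^2$.

They also found that the effect is fragile. Replacing the feedback by Poisson spike trains with the same time-dependent rate abolished it. They pointed out that probabilistic vesicle release resembles this manipulation, although it weakens correlations in feedforward circuits [3]. They left its net effect in recurrent networks open.

Later studies treated probabilistic synapses [4], heterogeneity [5], and noise and delays [6] in specific network models. Such calculations do not tell whether another wiring or neuron model would do better. Bounds for arbitrary nonlinear feedback are known for molecule numbers in reaction networks [7, 8]. They do not address the present difficulty, which is that the information about each spike is scattered over many observers.

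This difficulty belongs to communication complexity. For two parties, estimating the overlap of two sets of size $n$ to within $\sqrt n$ requires a number of bits proportional to $n$ [9, 10]. Worst-case bounds are known for counting distinct elements among many parties [11]. Here we need a bound for the particular distribution produced by release failures, with a sharp constant and with errors that are uniform in the number of observers. To our knowledge, no such bound was available.

In Sec. 2.1, we add release noise to the linear theory of [1]. In Sec. 2.2, we show that the resulting limit holds, up to a small relative error, for all weakly modulated networks of Poisson neurons. In Sec. 2.3, we show that a finite modulation depth suffices to beat it exponentially. Sec. 3 discusses the scope of the results, and Sec. 4 contains the proofs.

## 2 Results

Consider $N$ neurons, each with at most $K$ distinct targets. Every spike reaches each target independently with probability $p\in(0,1)$. We write $q=1-p$.

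Neuron $i$ fires with intensity $\lambda_i(t)$. This may be any nonnegative measurable function of time, of a random seed, and of the times and senders of the spikes that reached neuron $i$ before $t$. The seed is known to all neurons and is independent of the spiking and release noise. It can hold initial conditions and external inputs. The intensities are bounded by some constant, whose value plays no role.

A neuron does not observe its own spikes, except through an unreliable synapse if it is one of its own targets. Without this restriction, a neuron with perfect memory could regularize its own spike count, and no network would be needed.

Let $n_T$ be the total number of spikes in $[0,T]$, and let $\nu=\mathbb E n_T/(NT)>0$ be the mean rate. We define the population Fano factor and the modulation depth by
$$
F_T=\frac{\operatorname{Var}n_T}{\mathbb E n_T},\qquad
m_T^2=\frac1{NT\nu^2}\sum_i\int_0^T\mathbb E(\lambda_i(t)-\nu)^2\,dt .
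$$
In the notation of [1], the limit $F=\lim_{T\to\infty}F_T$ is the normalized zero-frequency power $NC_{SS}(0)/\nu$. Independent Poisson neurons have $F=1$.

We write $F^*(K,m)$ for the infimum of $F$ over networks of any size in which $F_T$ and $m_T$ converge and $\lim m_T\le m$. Positive constants $c,C$ depend only on $p$ and may change from line to line.

### 2.1 Release failures limit the suppression in linear networks

In the linearized model of [1], neuron $j$ with rate $\nu_j$ emits white spiking noise $z_j$ of power $\nu_j$. Failures add an uncorrelated white noise $\xi_{ij}$ of power $pq\nu_j$ at each of its synapses. At zero frequency, the fluctuations of a stable network with weights $w_{ij}$ satisfy
$$
s_i=z_i+\sum_jw_{ij}(p\,s_j+\xi_{ij}).
$$
Let $u$ solve $u_j-p\sum_iu_iw_{ij}=1$. Then
$$
\sum_is_i=\sum_ju_jz_j+\sum_{i,j}u_iw_{ij}\xi_{ij}.
$$
By the Cauchy–Schwarz inequality, the variance contributed per spike of neuron $j$ is
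$$
u_j^2+pq\sum_i(u_iw_{ij})^2\ \ge\ u_j^2+\frac q{pK}(1-u_j)^2\ \ge\ F_{\rm lin}:=\frac q{q+pK}. \tag{1}
$$
For the homogeneous inhibitory network, the suppression factor of [1] becomes
$$
F=\frac{1+\bar w^2q/(pK)}{(1+\bar w)^2}.
$$
It reaches $F_{\rm lin}$ at $\bar w=pK/q$, if stability permits this coupling, and increases for stronger feedback.

### 2.2 Linear inhibition is asymptotically optimal for weak modulation

**Theorem 1.** *For every network in the class above and every $T>0$,*
$$
F_T\ge\big(1-C\,m_T^{1/5}\big)\,F_{\rm lin}.
$$
*Conversely, $F^*(K,m)\le F_{\rm lin}$ for every $m>0$.*

This does not follow by linearization. A weakly modulated neuron may still store its entire input, compute any function of it, and transmit the result reliably at a positive bit rate. The neurons also jointly see all but a fraction $q^K$ of the spikes when each has $K$ targets. The theorem holds because they cannot combine this knowledge fast enough.

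The underlying problem can be stated without neurons. There is a finite set of *items* $x$, each with a set $\partial x$ of at most $K$ *observers*. Item $x$ is present ($X_x=1$) with probability $\pi$. For $k\in\partial x$, a release variable $B_{kx}$ equals $1$ with probability $p$. All these binary variables are independent. Observer $k$ holds the data $Y_k=(X_xB_{kx})_{x:\,k\in\partial x}$.

The observers publicly announce finitely many bits in a fixed speaking order. Each bit is a function of the speaker's data and of the earlier bits. Let $\Pi$ be the transcript, $H$ its entropy in nats, and $\mu=\mathbb E\sum_xX_x$.

**Theorem 2.** *Let $0<\pi\le\epsilon\le q/2$. For arbitrary functions $G_x(\Pi)\in\{0,1\}$, the count $S=\sum_xG_xX_x$ satisfies*
$$
\mathbb E\operatorname{Var}(S\mid\Pi)\ \ge\ F_{\rm lin}\Big[\,2\,\mathbb ES-(1+C\epsilon)\mu-C\epsilon^{-3}H\Big]. \tag{2}
$$

For example, let $G_x\equiv1$, $H\le\beta\mu$ and $\pi\le\beta^{1/4}$. Every estimate of the number of present items then has mean squared error at least $(1-C\beta^{1/4})F_{\rm lin}\mu$. For small $\beta$, this is essentially the error obtained when each observer just reports how many items it saw.

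### 2.3 Finite modulation permits exponential suppression

**Theorem 3.** *There is a finite $m_1$, depending only on $p$, such that for all $K\ge1$ and $m\ge m_1$,*
$$
q^K\le F^*(K,m)\le2(1-p^2)^K .
$$
*The lower bound holds for every $m>0$, and $\lim_{m\to\infty}F^*(K,m)=q^K$.*

The targets of a neuron take turns reporting on its spikes, and each reports only what its predecessors have missed. The reports therefore shrink geometrically, and their total length per spike is bounded independently of $K$.

The reports are themselves carried by spikes, which must be counted in turn. This is possible once a spike can carry more information than is needed to count it. The scheme follows von Neumann's idea of building reliable systems from unreliable parts [12].

Together, Theorems 1 and 3 give constants $0<m_0<m_1<\infty$, depending only on $p$, such that as $K\to\infty$,
$$
F^*(K,m)=\begin{cases}\Theta(1/K),&0<m\le m_0,\\[2pt] e^{-\Theta(K)},&m\ge m_1.\end{cases}
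$$

## 3 Discussion

For Poisson neurons, and with population power as the measure, these results quantify the effect of probabilistic release raised in [1]. Independent failures leave a fraction of order $1/K$ of the Poisson power. Under weak modulation, no wiring, synaptic kernel or dendritic computation removes more than a small part of this remainder. Independence matters: if all synapses of a neuron failed together, the argument of Sec. 4.1 would give $F\ge q$ for every $K$.

Theorem 3 shows that the restriction on modulation is necessary. The networks constructed for it are not proposed as models of cortex. They use a common clock, exact spike times, sender identities and long memory, and their interactions are not purely inhibitory. Both constructions concern long counting windows.

The model excludes multiple contacts between the same two neurons. It also excludes reset and refractoriness, so it covers the Poisson-type spiking noise of the reduced model in [1] but not the integrate-and-fire neurons simulated there.

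Three quantitative questions remain open. We have not located the transition between $m_0$ and $m_1$ or excluded an intermediate regime. We do not know the exact exponential rate at fixed $m\ge m_1$. The exponent $1/5$ in Theorem 1 is probably not optimal.

## 4 Methods

### 4.1 Spike generation and unobserved spikes

We use the standard Poisson embedding [13]. Each neuron $j$ has an independent unit-density Poisson process of points $(t,u)\in[0,\infty)^2$, marked with independent release variables. A point is a spike if $u\le\lambda_j(t)$. Since the intensities are bounded, this defines the activity point by point.

Points at which all synapses fail form an independent Poisson process of density at least $q^K$, and they influence no intensity. Given the seed and all other points, the number of spikes among them is therefore Poisson distributed. Its mean is on average at least $q^K\mathbb En_T$. Hence $F_T\ge q^K$.

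### 4.2 Reduction of a network to the counting problem

We derive the lower bound in Theorem 1 from Theorem 2. Put $m=m_T$, $\bar n=NT\nu$ and $\pi=\epsilon=m^{1/5}$. If $m=0$, then $F_T=1$. If $\epsilon>q/2$, the claim is trivial for large $C$. So assume $0<\epsilon\le q/2$, and let $\Lambda\ge\nu$ bound the intensities.

For each neuron, draw *items* with density $1/\pi$ on $[0,T]\times[0,\nu]$, each present with probability $\pi$. Their observers are the targets of that neuron. Draw *upper points* with density $1$ on $[0,T]\times(\nu,\Lambda]$. The present items and the upper points together form the Poisson embedding. Let $\mathcal W$ comprise the seed, the positions of all items and upper points, and the release variables of the upper points.

Condition on $\mathcal W$ and go through all items and upper points in temporal order. At $(t,u)$, the owner $j$ announces the bit $G=\mathbf 1[u\le\lambda_j(t)]$. It can compute this bit, because an earlier item $x$ with $j\in\partial x$ reached it exactly when $G_xX_xB_{jx}=1$.

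This is a protocol of the kind in Theorem 2, and $n_T-S$ is a function of $(\mathcal W,\Pi)$. Consequently,
$$
\operatorname{Var}n_T\ge\mathbb E\operatorname{Var}(S\mid\mathcal W,\Pi),\qquad \mathbb E\mu=\bar n,
$$
$$
\mathbb ES=\sum_j\int_0^T\mathbb E\min(\lambda_j(t),\nu)\,dt\ge(1-m)\bar n .
$$

It remains to bound the entropy. Call a bit *surprising* if it differs from $\mathbf 1[u\le\nu]$, and put $v=|u-\nu|/(m\nu)$. A surprise requires $|\lambda_j(t)-\nu|\ge|u-\nu|$. By Chebyshev's inequality, its probability averaged over $j$ and $t$ is at most $\min(1,v^{-2})$.

Entropy is at most cross-entropy. We compare with the law under which surprises are independent and have probabilities $1/(2+v^2)$. Since $\lambda_j(t)$ depends only on points before $t$, summing over the Poisson points gives
$$
H(\Pi\mid\mathcal W)\le\frac{2m\bar n}{\pi}\int_0^\infty\Big[\min(1,v^{-2})\ln(2+v^2)+\frac2{2+v^2}\Big]dv\le\frac{Cm\bar n}{\epsilon}.
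$$
Averaging (2) over $\mathcal W$ now yields
$$
F_T\ge F_{\rm lin}\big(1-2m-C\epsilon-Cm\epsilon^{-4}\big)\ge(1-Cm^{1/5})F_{\rm lin}. \qquad\square
$$

### 4.3 Proof of the counting inequality

We construct a variable $Z$ that has mean zero given $\Pi$, is correlated with $S$, and has a controlled second moment. Bounding a number variance through the effect of deleting particles goes back to Ginibre [14]. The product form of transcript probabilities and the summation of information over coordinates are standard [15, 16]. Revealing random coordinates to control pair interactions is the pinning method [17], used here in a one-sided form as in [18]. The additional ingredient is the pair estimate (7), which keeps all errors linear in $K$.

**Revealed failures.** Flip every announced bit independently with a small probability. Both sides of (2) are continuous as this probability tends to zero. We may therefore assume that, for each transcript,
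$$
\mathbb P(\Pi\mid Y)=\prod_kA_k(Y_k),\qquad A_k>0 .
$$

Write $B_{kx}=\mathbf 1[U_{kx}>q]$ with independent uniform variables $U_{kx}$. At *stage* $\theta\in[0,\epsilon]$, reveal all $U_{kx}\le\theta$, and let $P_\theta$ denote this information. The remaining pairs $(k,x)$ with $k\in\partial x$ are called *open*. Given $P_\theta$, they fail independently with probability
$$
q_\theta=\frac{q-\theta}{1-\theta}\ge\frac q2 .
$$

Let $\mathcal G_\theta=\sigma(X,\Pi,P_\theta)$. For each transcript, put $f_k(X)=\mathbb E[A_k(Y_k)\mid X,P_\theta]$. Then $\mathbb P(\Pi\mid X,P_\theta)=\prod_kf_k(X)$. Given $\mathcal G_\theta$, the release variables of different observers are independent.

Define
$$
h_{kx}=\ln\frac{f_k(X\text{ with }X_x=0)}{f_k(X\text{ with }X_x=1)},\qquad \varrho_x=\exp\sum_kh_{kx}.
$$
Neither quantity depends on $X_x$. Put $\Gamma_{kx}=(1-B_{kx})/q_\theta$ for open pairs and $\Gamma_{kx}=1$ otherwise.

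For observer $k$, deleting an item has the same effect as a failure. Writing $X-x$ for the configuration with $x$ deleted, we therefore have, for distinct present items $x,y$,
$$
\gamma_{kx}:=e^{h_{kx}}=\mathbb E[\Gamma_{kx}\mid\mathcal G_\theta],\qquad
\frac{f_k(X-x-y)}{f_k(X)}=\mathbb E[\Gamma_{kx}\Gamma_{ky}\mid\mathcal G_\theta]. \tag{3}
$$
In particular, $h_{kx}\le\ell:=\ln(2/q)$ in every configuration. Conditional independence also gives, for every set $I$ of observers,
$$
\mathbb E\Big[\prod_{k\in I}\gamma_{kx}\,\Big|\,X,P_\theta\Big]=1\qquad\text{on }\{X_x=1\}. \tag{4}
$$

**The test variable.** For a vector $\mathbf a=(a_k)$, put
$$
\bar a=\sum_ka_k,\qquad\|\mathbf a\|=\max\big(|\bar a|,\max_k|a_k|\big),\qquad g(\mathbf a)=(1-\|\mathbf a\|)_+ .
$$
Let $\mathbf h_x=(h_{kx})_k$ and $g_x=g(\mathbf h_x)$, so that $g_x\le\min(1,\varrho_x)$. This weight discards items about which the transcript says much. With $\kappa=(1-\pi)/\pi$, define
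$$
Z=\sum_xZ_x,\qquad Z_x=g_x\Big(X_x-\frac{1-X_x}{\kappa\varrho_x}\Big).
$$
Given $\Pi$, $P_\theta$ and the other items, the odds of $X_x=0$ against $X_x=1$ are $\kappa\varrho_x$. So $Z_x$ has conditional mean zero. It follows that $\mathbb E[Z\mid\Pi]=0$ and
$$
\mathbb E[ZS]=\sum_x\mathbb E[G_xX_xg_x]\ge\mathbb ES-\Delta_\theta,\qquad
\Delta_\theta:=\sum_x\mathbb E[X_x(1-g_x)].
$$

**Few items are discarded.** For a present item $x$, put $e_k=\gamma_{kx}-1$ and $\sigma_x^2=\sum_ke_k^2$. If $\sigma_x\le1/2$, then $|h_{kx}-e_k|\le e_k^2$. Hence
$$
1-g_x\le|\bar e|+2\sigma_x ,
$$
and this is trivially true for $\sigma_x>1/2$ as well. By (4), the $e_k$ are orthogonal, so $\mathbb E[X_x\bar e^2]=\mathbb E[X_x\sigma_x^2]$.

Pinsker's inequality and the independence of the release variables given $(X,P_\theta)$ give
$$
\sum_x\mathbb E[X_x\sigma_x^2]\le\frac1{2q_\theta^2}\sum_{k,x}I(B_{kx};\Pi\mid X,P_\theta)\le\frac{2H}{q^2},
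$$
where $I(\,\cdot\,;\,\cdot\mid\cdot\,)$ denotes conditional mutual information. By the Cauchy–Schwarz inequality,
$$
\Delta_\theta\le C\sqrt{\mu H}\qquad\text{for all }\theta\in[0,\epsilon]. \tag{5}
$$

**Main part of the second moment.** The diagonal terms satisfy
$$
\mathbb EZ_x^2=\mathbb E\Big[X_xg_x^2\Big(1+\frac1{\kappa\varrho_x}\Big)\Big]\le\frac\pi{1-\pi}.
$$
For $x\ne y$, take a configuration with $X_x=X_y=1$. Put $\mathbf a=\mathbf h_x$, $\mathbf b=\mathbf h_y$ and
$$
t_k=\ln\frac{f_k(X)\,f_k(X-x-y)}{f_k(X-x)\,f_k(X-y)} .
$$
Here $t_k=0$ unless both $(k,x)$ and $(k,y)$ are open, so at most $K$ of the $t_k$ are nonzero. Deleting $y$ changes $\mathbf h_x$ to $\mathbf a+\mathbf t$, and deleting $x$ changes $\mathbf h_y$ to $\mathbf b+\mathbf t$.

The values $(1,1),(0,1),(1,0),(0,0)$ of $(X_x,X_y)$ have relative conditional probabilities
$$
1,\qquad\kappa e^{\bar a},\qquad\kappa e^{\bar b},\qquad\kappa^2e^{\bar a+\bar b+\bar t}.
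$$
Summing over them gives $\mathbb E[Z_xZ_y]=\mathbb E[X_xX_yQ_{xy}]$, where
$$
Q_{xy}=g(\mathbf a)g(\mathbf b)-g(\mathbf a)g(\mathbf b+\mathbf t)-g(\mathbf a+\mathbf t)g(\mathbf b)+e^{-\bar t}g(\mathbf a+\mathbf t)g(\mathbf b+\mathbf t).
$$
We compare this with
$$
Q^0_{xy}=-g(\mathbf a)g(\mathbf b)\sum_k(e^{t_k}-1).
$$
By (3),
$$
e^{t_k}-1=\frac{\operatorname{Cov}(\Gamma_{kx},\Gamma_{ky}\mid\mathcal G_\theta)}{\gamma_{kx}\gamma_{ky}} .
$$
For each $k$, the conditional variance of $\sum_xX_xg_x\Gamma_{kx}/\gamma_{kx}$ is nonnegative. Therefore
$$
\sum_{x\ne y}X_xX_yQ^0_{xy}\le\sum_{(k,x)\text{ open}}X_xg_x^2\Big(\frac1{q_\theta\gamma_{kx}}-1\Big).
$$
Each bracket is nonnegative, so we may replace $g_x^2$ by $\varrho_x$. By (4), both $\varrho_x$ and $\varrho_x/\gamma_{kx}$ have conditional mean one. Thus
$$
\sum_{x\ne y}\mathbb E[X_xX_yQ^0_{xy}]\le\mu K\Big(\frac1{q_\theta}-1\Big)=\frac{\mu Kp}{q-\theta}. \tag{6}
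$$

**Pointwise bound on the remainder.** Define a convex function on $(0,\infty)$ by
$$
\Phi(1)=\Phi'(1)=0,\qquad\Phi''(z)=\frac1{z\,(1+(\ln z)_+)^2}.
$$
It equals $z\ln z-z+1$ for $z\le1$ and has slope at most $1$ for $z\ge1$. Hence $0\le\Phi(z)\le|z-1|$. Its Taylor remainder is
$$
D(b,t):=\Phi(e^{b+t})-\Phi(e^b)-\Phi'(e^b)(e^{b+t}-e^b)=\int_0^t\frac{e^{b+t}-e^{b+v}}{(1+(b+v)_+)^2}\,dv .
$$
Put $\hat t=\min(|t|,1)$. Restricting the integral to $|v|\le\hat t/2$ shows that
$$
D(b,t)\ge c\,\frac{e^b\max(1,e^t)\,\hat t^{\,2}}{(1+b_+)^2}.
$$
We claim that
$$
Q_{xy}-Q^0_{xy}\le CKR_{xy},\qquad R_{xy}:=\sum_ke^{a_k}D(\bar b,t_k). \tag{7}
$$

If $g(\mathbf a)=g(\mathbf a+\mathbf t)=0$, or if $g(\mathbf b)=g(\mathbf b+\mathbf t)=0$, the left side vanishes. Assume that neither holds. Then $e^{a_k}\max(1,e^{t_k})\ge e^{-1}$ for all $k$. With $\tau=\sum_k\hat t_k$, the Cauchy–Schwarz inequality gives
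$$
KR_{xy}\ge c\,\frac{e^{\bar b}\,\tau^2}{(1+\bar b_+)^2}. \tag{8}
$$

*Case $\tau<1$.* Here $\|\mathbf t\|\le\tau$ and $|\bar b|\le2$, so $KR_{xy}\ge c\tau^2$. Write
$$
Q_{xy}=[g(\mathbf a)-g(\mathbf a+\mathbf t)]\,[g(\mathbf b)-g(\mathbf b+\mathbf t)]+(e^{-\bar t}-1)\,g(\mathbf a+\mathbf t)g(\mathbf b+\mathbf t).
$$
The function $g$ is 1-Lipschitz for $\|\cdot\|$. So both $Q_{xy}$ and $Q^0_{xy}$ equal $-\bar t\,g(\mathbf a)g(\mathbf b)+O(\tau^2)$, which proves (7).

*Case $\tau\ge1$.* Dropping negative terms gives
$$
Q_{xy}-Q^0_{xy}\le g(\mathbf b)\Big[1+\sum_k(e^{t_k}-1)_+\Big]+e^{-\bar t}g(\mathbf b+\mathbf t).
$$
The first term vanishes unless $\|\mathbf b\|<1$. In that case $b_k+t_k\le\ell$ implies $t_k\le\ell+1$. The term is then at most $C\tau$, which is at most $CKR_{xy}$ by (8).

The second term vanishes unless $\|\mathbf b+\mathbf t\|<1$, and it is then at most $e^{\bar b+1}$. In that case $b_k\le\ell$ implies $t_k\ge-\ell-1$, so
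$$
\bar b\le1-\bar t\le1+(\ell+1)\tau .
$$
Hence $1+\bar b_+\le(\ell+3)\tau$, and (8) gives $KR_{xy}\ge ce^{\bar b}$. This completes the proof of (7).

**Choice of the stage.** Fix $y$. The variable $\varrho_y$ is the likelihood ratio of $X_y=0$ against $X_y=1$, based on the other items, $\Pi$ and $P_\theta$. This information increases with $\theta$. Conditionally on $X_y=1$, the process $\varrho_y(\theta)$ is therefore a bounded martingale of mean one. It is smooth between the finitely many stages at which a pair is revealed.

Given $\mathcal G_\theta$, an open pair $(k,x)$ with $X_x=1$ is revealed at rate
$$
\frac{\mathbb P(B_{kx}=0\mid\mathcal G_\theta)}{q-\theta}=\frac{\gamma_{kx}}{1-\theta}\ge e^{a_k}.
$$
For $x\ne y$, this event multiplies $\varrho_y=e^{\bar b}$ by $e^{t_k}$.

Apply Dynkin's formula to $\Phi(\varrho_y)$. The first-order terms cancel by the martingale property, and every jump contributes a nonnegative Taylor remainder. Keeping only the jumps just described, we obtain
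$$
\int_0^\epsilon\sum_{x\ne y}\mathbb E[X_xX_yR_{xy}]\,d\theta
\le\mathbb E\big[X_y\Phi(\varrho_y(\epsilon))\big]
\le2\,\mathbb E\big[X_y(1-\varrho_y(\epsilon))_+\big].
$$
The last step uses $\Phi(z)\le|z-1|$ and the fact that $\varrho_y$ has mean one.

Since $(1-\varrho_y)_+\le1-g_y$, the right sides sum over $y$ to at most $2\Delta_\epsilon$. By (5), there is a stage $\theta\le\epsilon$ at which
$$
\sum_{x,y:\,x\ne y}\mathbb E[X_xX_yR_{xy}]\le C\sqrt{\mu H}/\epsilon .
$$

**Conclusion.** At this stage, (6), (7) and $KF_{\rm lin}\le q/p$ give
$$
\mathbb EZ^2\le\mu\Big(\frac1{1-\pi}+\frac{Kp}{q-\epsilon}\Big)+\frac{CK\sqrt{\mu H}}\epsilon
\le\frac1{F_{\rm lin}}\Big[(1+C\epsilon)\mu+\frac{C\sqrt{\mu H}}\epsilon\Big].
$$
Expanding $\mathbb E\big(S-\mathbb E[S\mid\Pi]-F_{\rm lin}Z\big)^2\ge0$ yields
$$
\mathbb E\operatorname{Var}(S\mid\Pi)\ge2F_{\rm lin}(\mathbb ES-\Delta_\theta)-F_{\rm lin}^2\,\mathbb EZ^2 .
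$$
Now (2) follows from (5) and $\sqrt{\mu H}/\epsilon\le\epsilon\mu+H/\epsilon^3$. $\square$

### 4.4 Networks that realize the upper bounds

All constructions use $N=K+1$ neurons, connected all-to-all without self-connections. They share one device, which turns estimates of the spike count into corrections.

**Lemma.** *Suppose that for each integer $L$ there is a working phase of duration proportional to $L$, with mean rate $\nu$, modulation depth $m'$ and spike count $n$. At its end, neuron $i$ has computed a number $c_i$. Suppose that:*

1. *$\mathbb P(c_i\ne c_i^*)\to0$ as $L\to\infty$, where $c_i^*$ is a sum of $L$ independent copies of a fixed centered square-integrable variable;*
2. *$\operatorname{Var}(n-\sum_ic_i^*)\le v\,\mathbb En$.*

*Then $F^*(K,m)\le v$ for every $m>m'$.*

*Proof.* Let $[c_i]$ be $c_i$ clipped to $[-A\sqrt L,A\sqrt L]$. Append a correction phase of duration $A\sqrt L/\nu$, in which neuron $i$ has constant intensity with integral $A\sqrt L-[c_i]$. Then restart the network. Successive epochs are independent and identically distributed, so $F$ is the Fano factor of one epoch.

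The variance of an epoch's count is $\operatorname{Var}(n-\sum_i[c_i])+O(\sqrt L)$. Moreover,
$$
\mathbb E([c_i]-c_i^*)^2\le8A^2L\,\mathbb P(c_i\ne c_i^*)+2\,\mathbb E\big[(c_i^*)^2;\,|c_i^*|>A\sqrt L\big].
$$
The variables $(c_i^*)^2/L$ are uniformly integrable. So the right side, divided by $L$, vanishes as first $L\to\infty$ and then $A\to\infty$.

The correction phase has intensities in $[0,2\nu]$ and occupies a vanishing fraction of the time. It therefore does not affect the limiting rate or modulation depth. $\square$

**Linear inhibition.** Let all neurons fire at rate $\nu$ for a time $L/\nu$, so that $m'=0$. If neuron $i$ receives $d_i$ spikes, set
$$
c_i=\frac{d_i-pKL}{q+pK}.
$$
A spike with $b\sim\operatorname{Bin}(K,p)$ transmissions contributes $1-b/(q+pK)$ to $n-\sum_ic_i$. The spike count is Poisson, so the variance per spike is
$$
\mathbb E\Big(1-\frac b{q+pK}\Big)^2=\frac{q^2+Kpq}{(q+pK)^2}=F_{\rm lin}.
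$$
The lemma completes the proof of Theorem 1. $\square$

**Sending messages with spikes.** Divide time into frames of duration $1/\nu$, and each frame into $s$ equal slots. In each frame, a neuron chooses one slot, fires there with intensity $s\nu$, and is otherwise silent. The modulation depth is $\sqrt{s-1}$.

A target learns the chosen slot if it receives a spike, which happens with probability $1-e^{-p}$. Each connection is thus an erasure channel with capacity $(1-e^{-p})\ln s$ nats per frame.

Rescale the chosen slot to $[0,1]$. The spike positions in a frame then form a unit Poisson process. These positions and their release variables are independent across frames and neurons, and their law does not depend on the chosen slots. Every target knows the rescaled positions of the spikes it receives.

**Counting the spikes of one frame.** Let the positions be $x_1<\dots<x_n$. Add the point $x_0=0$, which every target is deemed to have seen. Call the intervals $(x_{i-1},x_i)$ *gaps*.

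The $K$ targets act in turn. Each considers consecutive pairs among the points it has seen. Whenever no earlier *cut* lies between such a pair, it announces a new cut at the dyadic rational of smallest denominator strictly between them.

Almost surely, every cut lies in a gap. No gap receives two cuts. A gap has been cut once any target that saw both of its endpoints has acted. Put $\chi=1-p^2$. Given the positions, a gap is therefore still uncut after $r$ turns with probability at most $\chi^r$.

The deficit $\delta=n-\#\{\text{cuts}\}$ satisfies $0\le\delta\le n$ and $\mathbb E[\delta\mid n]\le n\chi^K$. Hence
$$
\mathbb E\delta^2\le\chi^K\,\mathbb En^2=2\chi^K. \tag{9}
$$

A cut that falls in a gap of length $d$ has at most $1+\log_2(1/d)$ binary digits. The sum of this quantity over all gaps has finite expectation. So the announcement at turn $r$ contains on average at most $C\chi^{r-1}$ digits, and it is nonempty with probability at most $\chi^{r-1}$.

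A nonempty announcement has a prefix-free description with a constant number of bits per digit. The binary entropy of a probability $z$ is at most $2\sqrt z$. The entropy $H_r$ of the announcement therefore obeys
$$
H_r\le C\chi^{(r-1)/2},\qquad\sum_{r=1}^KH_r\le H_*, \tag{10}
$$
where $H_*$ depends only on $p$.

**Combining counting and transmission.** Fix $s$ with $(1-e^{-p})\ln s>H_*$. This choice does not depend on $K$.

The working phase consists of $J>K$ blocks of $L$ frames. For $b\le J-K$, the frames of neuron $j$ in block $b$ are counted by neurons $j+1,\dots,j+K$ modulo $N$, in this order. Neuron $j+r$ broadcasts its announcements during block $b+r$.

In any block, each neuron serves at most once in each turn $r$. In an error-free run, its message thus consists of $L$ independent, identically distributed symbols of entropy at most $H_*$. The message depends only on earlier blocks, so it is independent of the erasures in the current block.

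By Shannon's source and channel coding theorems [19], an independent, identically distributed source with entropy below the capacity of a memoryless channel can be transmitted with error probability tending to zero. All receivers have the same channel law, so one code serves them all. At fixed $K$ and $J$, the entire working phase is therefore error-free with probability tending to one as $L\to\infty$.

Let $c_i$ be the number of cuts placed by neuron $i$, minus its mean in an error-free run. Let $c_i^*$ be its value in that run. By (9), and because the last $K$ blocks are not counted,
$$
\operatorname{Var}\Big(n-\sum_ic_i^*\Big)\le\Big(2\chi^K+\frac KJ\Big)\mathbb En,
$$
where $n$ now denotes the spike count of the whole working phase. The lemma and $J\to\infty$ give $F^*(K,m)\le2(1-p^2)^K$ for all $m\ge m_1:=\sqrt s$.

**The limit of large modulation.** Divide the slot into $M$ equal cells. Instead of cuts, let each target announce the cells in which it saw a spike and which have not been announced before.

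As $M\to\infty$, the deficit converges almost surely to the number of spikes that nobody saw, which is Poisson with mean $q^K$. The deficit is bounded by the spike count of the frame, so its variance converges to $q^K$. For each $M$ the announcements have finite entropy, so some finite $s$ carries them. Together with Sec. 4.1, this gives $\lim_{m\to\infty}F^*(K,m)=q^K$ and completes the proof of Theorem 3. $\square$
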